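# Low-Rank Orthogonalization Turns Width into Sample Efficiency: Polynomial Separations from Large-Batch Muon in Single-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank variants of Muon were designed to save computation, yet they have been reported to outperform Muon on larger models. We prove that truncating the gradient's spectrum can save an arbitrarily large power of the dimension in samples. We study two-layer networks with $m$ normalized neurons, trained with the correlation loss on a $d$-dimensional Gaussian single-index model with labels in $\{-1,0,1\}$. The target and a smooth, even or odd activation both have information exponent $k\ge6$.

If the width and batch size are polynomial in $d$ and at least $d^2$, Muon needs $d^{k-2-o(1)}$ samples for every momentum parameter and every deterministic schedule of step sizes and weight decay. The bound rises to $d^{k-1-o(1)}$ when the effective batch size is polynomially smaller than $d^{k-2}$. In contrast, once $m\ge d\,\mathrm{polylog}(d)$, one large step of rank-one Muon aligns almost all neurons with the hidden direction. It uses $\widetilde{\mathcal O}(d)$ samples if the squared label is positively correlated with the squared hidden feature, and $\widetilde{\mathcal O}(d^{k-1/2}/\sqrt m+d^{(2k-1)/3})$ samples if the labels are binary. An iterated Gaussian sketch with fresh batches replaces the last term by $d^{\lceil k/2\rceil}$. For binary labels, even $k$ and $m\ge d^{k-1}$, this matches the statistical query lower bound up to logarithmic factors.

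## 1 Introduction

The weights of a neural network are matrices, and several optimizers now act on the singular values of their updates. The best known is Muon (Jordan et al., 2024). Like earlier spectral methods (Carlson et al., 2015), it moves along a matrix sign, which sets every nonzero singular value to one. Low-rank variants reduce the cost by orthogonalizing only the leading part of the momentum (Ahn et al., 2025; He et al., 2025; Choudhury et al., 2026).

He et al. (2025) observed more than a saving in time. Their low-rank Muon often reached a lower perplexity than Muon, with clearer gains on larger models, and they pointed to its robustness to noise. Their theory cannot produce such an effect, because the discarded spectrum enters their bounds only as an error. Worst-case stationarity is also an unpromising place to look, since batched Muon already attains the optimal rate there (Zhang & Lin, 2026; see also Hübler et al., 2026). Solvable models have been used to compare Muon with SGD and SignSGD (Kim et al., 2026; Paquette et al., 2026), while other experiments find that aggressive truncation hurts (Magakyan et al., 2026). This leaves a basic question: *can a low-rank update learn from far fewer samples than the full update, and can its advantage grow with the size of the network?*

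We answer both parts affirmatively for the matrix optimization problem

$$
\min_{W\in\mathbb R^{m\times d}}\ f(W):=-\sum_{j=1}^m\mathbb E\big[y\,\sigma(W_j^Tx)\big]\qquad\text{subject to }\|W_j\|=1\text{ for all }j. \tag{1}
$$

Here the rows $W_j$ are the neurons of a two-layer network, $x$ is Gaussian, and $y$ depends on $x$ through one hidden direction $u$.

The difficulty of finding $u$ is governed by the *information exponent* $k$. Online SGD on one neuron uses about $d^{k-1}$ samples (Ben Arous et al., 2021). Smoothing the loss reduces this to $d^{k/2}$ (Damian et al., 2023). Transforming labels or reusing batches can do better on some targets (Mondelli & Montanari, 2018; Dandi et al., 2024), within limits established by Damian et al. (2024). For SGD on phase retrieval, Arnaboldi et al. (2023) found that extra width helps little.

The mechanism behind our results is simple. For a wide network, the Gram matrix of a minibatch gradient is close to a multiple of the identity plus a spike along $u$. The spike can be visible even when every individual row is dominated by noise. Full orthogonalization erases it. Rank-one orthogonalization isolates it and moves all neurons along it.

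Our contributions, all under Assumption 1 below, are as follows.

- **Low-rank Muon (Theorem 1).** Let $k\ge4$ and $m\ge d\,\mathrm{polylog}(d)$. If $y^2$ is positively correlated with $(u^Tx)^2$, one large rank-one step finds $u$ from $\widetilde{\mathcal O}(d)$ samples. For binary labels, $\widetilde{\mathcal O}(d^{k-1/2}/\sqrt m+d^{(2k-1)/3})$ samples suffice, so the bound improves with the width.
- **A sketch that reaches the computational threshold (Theorem 2).** In the same range of $k$ and $m$, iterating the Gaussian sketch with a fresh batch in each product gives $\widetilde{\mathcal O}(d^{k-1/2}/\sqrt m+d^{\lceil k/2\rceil})$.
- **A lower bound for Muon (Theorem 3).** For $k\ge6$ and polynomial width and batch size at least $d^2$, no neuron aligns with $u$ before $d^{k-2-o(1)}$ samples. This holds for any momentum parameter and any deterministic step sizes and weight decay. For effective batch sizes polynomially below $d^{k-2}$, the exponent is $k-1$, as for SGD. For larger $k$, a version holds down to width and batch size $d^{1+a}$.

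To our knowledge, this is the first polynomial separation in sample complexity between low-rank and full orthogonalization in network training.

Several ingredients are borrowed. The one-large-step viewpoint follows Ba et al. (2022) and Damian et al. (2022). In the first case of Theorem 1, the optimizer implicitly computes a spectral estimator of the type studied by Mondelli & Montanari (2018). In the second, it acts like tensor unfolding (Richard & Montanari, 2014; Ben Arous et al., 2023), with the neurons serving as random features. A similar gap between plain and debiased SVD appears in Florescu & Perkins (2016), and our sketch is a noisy power method (Hardt & Price, 2014). The main technical work is the lower bound, which must control a nonlinear update that couples all neurons and has memory.

The scope is limited in three ways. The activation must have information exponent $k$, which excludes ReLU. The lower bound does not cover batches of size $d^{1+o(1)}$ or less. The upper bounds use the exact leading singular pair or fresh-batch sketches, rather than the single-batch sketch of He et al. (2025). We do not claim that this mechanism explains their language-model experiments.

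Section 2 fixes notation and assumptions. Section 3 presents the algorithms and theorems, and Appendix A contains the proofs.

## 2 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms. The rows of $X$, viewed as vectors, are $X_j$, and $\|X\|_{\rm row}:=\max_j\|X_j\|$. The matrix $\widehat X$ is obtained by normalizing each row, with a zero row sent to a fixed unit vector. If $X=U\Sigma V^T$ is a reduced SVD, then $\mathrm{msgn}(X):=UV^T$, and $\mathrm{msgn}(0):=0$. A best rank-$r$ approximation of $X$ is denoted by $[X]_r$. Scalar functions act entrywise on vectors.

Let $h_\ell$ be the orthonormal Hermite polynomials. The *information exponent* of $g=\sum_\ell g_\ell h_\ell$ is the least $\ell\ge0$ with $g_\ell\neq0$.

**Assumption 1.** Fix an integer $k\ge4$.

(a) We have $x\sim N(0,I_d)$ and $y\in\{-1,0,1\}$. The law of $y$ given $x$ depends only on $z=u^Tx$, where $\|u\|=1$, through a rule independent of $d$. The function $\phi(z):=\mathbb E[y\mid z]$ has information exponent $k$.

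(b) The activation $\sigma$ is even or odd and has information exponent $k$. It is bounded and has bounded continuous derivatives up to order $k+1$.

The derivative $\psi:=\sigma'$ has information exponent $k-1$. The scale of $\sigma$ is immaterial, so we take $\mathbb E[y^2]\,\mathbb E[\psi(z)^2]=1$. Define

$$
\kappa:=\frac{\mathbb E[y^2(z^2-1)]}{\mathbb E[y^2]}>-1,\qquad \Sigma_0:=I+\kappa uu^T .
$$

For an example, let $\sigma$ be proportional to the Hermite function $e^{z^2/2}\frac{d^k}{dz^k}e^{-z^2}$, and let $\phi=\sigma/(2\sup|\sigma|)$. Binary labels with mean $\phi$ have $\kappa=0$. If instead $\mathbb P(y\ne0\mid z)$ equals $1$ for $|z|>1$ and $1/2$ otherwise, then $\kappa>0$.

All limits are taken as $d\to\infty$. **The width $m$, batch size $B$ and horizon $T$ are at most a fixed power of $d$.** Constants $C$ may depend on this power, on Assumption 1, and on the fixed parameters $a,\delta$ below. The symbols $\lesssim$ and $\widetilde{\mathcal O}$ hide factors $C(\log d)^C$, while $\asymp$ hides only constants.

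**Definition 1.** The *alignment* of $W$ is $\mathrm{al}(W):=\|\widehat Wu\|^2/m\in[0,1]$.

In the example with even $k$, $\mathrm{al}(W)\to1$ implies that $f(\widehat W)/m$ tends to its minimum, a negative constant. If $\mathrm{al}(W)\to0$, then $f(\widehat W)/m\to0$, as at initialization.

## 3 Feature Learning with Low-Rank Orthogonalization

We analyze low-rank Muon in Section 3.1, a sketched variant in Section 3.2, and full Muon in Section 3.3. For a matrix $V$ with unit rows, a batch of $B$ independent samples gives the rescaled negative gradient

$$
G(V):=B^{-1/2}\sum_{i=1}^By_i\,\psi(Vx_i)\,x_i^T. \tag{2}
$$

### 3.1 Low-Rank Muon

The methods we compare share one template. The constraint in (1) is handled by lazy projection: gradients are evaluated at the normalized weights and applied to the unnormalized ones.

> **Algorithm 1: Training with update map $\Phi$**
>
> **Input:** batch size $B$, momentum $\beta\in[0,1)$, deterministic step sizes $\eta_t\ge0$ and weight decay parameters $\lambda_t\in[0,1)$. All may depend on $d$.
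>
> **Initialize:** $M_{-1}=0$, and $W_0$ with independent rows uniform on the unit sphere.
>
> **For** $t=0,1,\dots$: draw a fresh batch, form $G_t$ as in (2), and set
> $$M_t=\beta M_{t-1}+G_t(\widehat W_t),\qquad W_{t+1}=(1-\lambda_t)W_t+\eta_t\Phi(M_t).$$

The choices $\Phi(M)=M$, $\mathrm{msgn}(M)$ and $\mathrm{msgn}([M]_1)$ give *SGD*, *Muon* and *rank-one Muon*, respectively. The next theorem, proved in Appendix A.1, shows that rank-one Muon needs only one step.

**Theorem 1.** *Under Assumption 1, there is a constant $C_1$ with the following property. Run rank-one Muon with $\eta_0/\sqrt m\to\infty$ and $B\le d^{k-1}$. Suppose that either*

*(i) $\kappa>0$ and $\min\{m,B\}\ge d(\log d)^{C_1}$, or*

*(ii) $y\in\{-1,1\}$ and $B\ge(\log d)^{C_1}\max\{d^{k-1/2}m^{-1/2},\,d^{(2k-1)/3}\}$.*

*Then $\mathrm{al}(W_1)\to1$ in probability.*

**Remark 1.** In case (i), the direction is read from the covariance of the gradient noise. In case (ii), it is read from the mean, pooled across neurons. The saving over $d^{k-1}$ is then $\sqrt{m/d}$, up to logarithms, until $m=d^{(2k-1)/3}$. For any fixed rank $r$, the proof also shows that $O=\mathrm{msgn}([M_0]_r)$ satisfies $\|Ou\|^2/\|O\|_F^2\to1/r$ in probability. For Muon this ratio is $1/d$.

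### 3.2 Low-Rank Orthogonalization with Fresh Batches

The term $d^{(2k-1)/3}$ in our bound arises because $G^TG$ multiplies each sample by itself. Using independent batches in successive products removes these terms.

> **Algorithm 2: A fresh-batch Gaussian sketch**
>
> **Input:** $W_0$ as in Algorithm 1, batch size $B$, number of rounds $L$, step size $\eta_0$.
>
> Draw a standard Gaussian vector in $\mathbb R^d$ and normalize it to obtain $v_0$.
>
> **For** $l=1,\dots,L$: form $G=G(W_0)$ and $G'=G'(W_0)$ from two fresh batches, and set
> $$q_l=Gv_{l-1}/\|Gv_{l-1}\|,\qquad v_l=G'^Tq_l/\|G'^Tq_l\|.$$
> **Return** $W_1=W_0+\eta_0\,q_Lv_L^T$.

For $L=1$, the update is $q_1\,\mathrm{msgn}(q_1^TG')$. This is the rank-one method of He et al. (2025), with its two passes made on different batches. The following guarantee is proved in Appendix A.2.

**Theorem 2.** *Under Assumption 1, there is a constant $C_1$ with the following property. If $1\le L\le\log d$, $\eta_0/\sqrt m\to\infty$, and*

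$$
d^{1/L}(\log d)^{C_1}\max\{d^{k-1/2}m^{-1/2},\,d^{\lceil k/2\rceil}\}\le B\le d^{k-1},
$$

*then the output of Algorithm 2 satisfies $\mathrm{al}(W_1)\to1$ in probability.*

**Remark 2.** For $L=\lfloor\log d\rfloor$ and $m\ge d^{k-1}$, the total sample count $2LB$ can be taken to be $\widetilde{\mathcal O}(d^{\lceil k/2\rceil})$. Damian et al. (2024) prove that recovering $u$ with polynomially many queries to the statistical oracle $\mathrm{VSTAT}(n)$ requires $n=\Omega(d^{k^\star/2})$. Here $k^\star$ is the least information exponent among centered transformations of the label. Every function of a binary label is affine, so $k^\star=k$. Thus, for binary labels and even $k$, Algorithm 2 reaches this threshold up to logarithmic factors.

### 3.3 A Lower Bound for Muon

We now show that full orthogonalization does not obtain these gains. The proof is in Appendix A.3.

**Theorem 3.** *Suppose that Assumption 1 holds. Fix $\delta>0$ and $a\in(0,1]$ with $a(k-3)>2$. Run Muon or SGD with $m,B\ge d^{1+a}$ and any $\beta$, $\{\eta_t\}$ and $\{\lambda_t\}$ allowed in Algorithm 1. If*

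$$
BT\le d^{\,ak-1-\delta}\qquad\text{and}\qquad B\min\Big\{T,\frac1{1-\beta}\Big\}\le d^{\,a(k-2)-\delta}, \tag{3}
$$

*then, with probability tending to one,*

$$
\max_{0\le t\le T}\|\widehat W_tu\|_\infty\le d^{-a/2+\delta}.
$$

**Remark 3.** Take $a=1$ and $k\ge6$. Both conditions in (3) hold whenever $BT\le d^{k-2-\delta}$. If the *effective batch size* $B/(1-\beta)$ is at most $d^{k-2-\delta}$, they hold up to $BT=d^{k-1-\delta}$. These bounds are independent of the width. Since $(2k-1)/3<k-2$, Theorem 1(ii) gives a polynomial separation for binary labels at large width.

Combining Theorem 1(i) with Theorem 3 gives a separation at one fixed width and batch size.

**Corollary 1.** *Suppose that Assumption 1 holds with $k\ge6$ and $\kappa>0$. Let $m=B=d^2$ and $\delta\in(0,1/2)$. With probability tending to one, rank-one Muon with $\eta_0/\sqrt m\to\infty$ reaches alignment $1-o(1)$ in one iteration. Under every tuning allowed in Algorithm 1, Muon and SGD have alignment $o(1)$ for the first $d^{k-4-\delta}$ iterations. If $\beta$ is independent of $d$, the same holds for the first $d^{k-3-\delta}$ iterations.*

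## A Proof of the Main Results

A quantity is *negligible* if it is eventually smaller than every power of $1/d$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. Bounds with $\lesssim$ or $\widetilde{\mathcal O}$ on random quantities hold w.h.p., uniformly in their indices, so polynomially many may be used at once. We use the norm

$$
\mathcal N(X):=\max\{\|X\|/\sqrt m,\ \|X\|_{\rm row}/\sqrt d\}.
$$

We begin with three technical lemmas. The first is a standard concentration bound.

**Lemma 1.** *Let $X_1,\dots,X_N$ be matrix martingale differences, with $N$ and the dimensions polynomial in $d$. Suppose that almost surely*

$$
\sum_n\big(\|\mathbb E_{n-1}X_nX_n^T\|+\|\mathbb E_{n-1}X_n^TX_n\|\big)\le v^2,\qquad(\mathbb E_{n-1}\|X_n\|^p)^{1/p}\le Cp^Cb\quad\forall p\ge2 .
$$

*Then all partial sums have norm $\lesssim v+b$.*

*Proof.* Suppose first that the differences are $d_1\times d_2$ and bounded by $b'$. The matrix Freedman inequality (Tropp, 2011) bounds the probability that some partial sum exceeds $t$ by $(d_1+d_2)\exp(-t^2/(2v^2+2b't/3))$.

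In general, truncate at $b(\log d)^{2C+1}$ and recenter. Markov's inequality with $p=(\log d)^2$ shows that truncation is inactive w.h.p. Recentering changes the sums by a negligible multiple of $b$, and neither operation increases the variances. Take $t=(v+b')(\log d)^2$. ∎

Next we collect population estimates. Let $d^{-1/2}\le\rho\le1/4$. A matrix $V$ with unit rows is *$\rho$-spread* if

$$
\|Vu\|_\infty\le\rho,\qquad|\langle V_i,V_j\rangle|\le\rho\ \ (i\ne j),\qquad\|V\|\le\rho\sqrt m .
$$

Two $\rho$-spread matrices $V,V'$ are *$\Delta$-close* if

$$
|\langle V_i,V'_j\rangle|\le\rho\ \ (i\ne j),\qquad\|V-V'\|_{\rm row}\le\Delta,\qquad\|V-V'\|\le\rho\sqrt m\,\Delta .
$$

For a feature map $g:\mathbb R^d\to\mathbb R^m$, let $K(g):=I+\mathbb E[g(x)g(x)^T]$. We call $g$ *admissible* if:

- (A1) every coordinate of $g(x)$ has $L^p$ norm at most $C\sqrt p$ for all $p\ge2$;
- (A2) $\|K(g)\|\le C\Lambda$, where $\Lambda:=1+m\rho^{k-1}$;
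- (A3) $\mathcal N(\mathbb E[yg(x)x^T])\le C\rho^{k-1}$.

Finally, set $\bar G(V):=\mathbb E[y\psi(Vx)x^T]$ and $\Sigma(V):=m^{-1}\mathbb E[y^2\|\psi(Vx)\|^2xx^T]$.

**Lemma 2.** *Let $V$ be $\rho$-spread.*

*(a) There are fixed analytic functions $A_0(\zeta)=c_*\zeta^{k-1}+O(\zeta^k)$, with $c_*\neq0$, and $A_1(\zeta)=O(\zeta^k)$ such that*

$$
\bar G(V)=A_0(Vu)\,u^T+\mathrm{diag}(A_1(Vu))\,V. \tag{4}
$$

*In particular, $\|\bar G(V)\|_{\rm row}\le C\rho^{k-1}$.*

*(b) The map $x\mapsto\psi(Vx)$ is admissible, $\|\Sigma(V)-\Sigma_0\|\le C\rho^2$, and*

$$
\mathbb E[y^2\psi(V_i^Tx)\psi(V_j^Tx)]=\mathbf 1_{i=j}+O(\rho^2).
$$

*(c) If $V,V'$ are $\Delta$-close with $\Delta>0$, then $x\mapsto(\psi(Vx)-\psi(V'x))/\Delta$ is admissible, and $\|\Sigma(V)-\Sigma(V')\|\le C\rho^2\Delta$.*

*Proof.* For unit vectors $v,w$, we have $\mathbb E[h_\ell(v^Tx)h_{\ell'}(w^Tx)]=\mathbf 1_{\ell=\ell'}(v^Tw)^\ell$. Gaussian integration by parts therefore gives (4), with

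$$
A_0(\zeta)=\sum_{\ell\ge k}\sqrt\ell\,\phi_\ell\psi_{\ell-1}\zeta^{\ell-1},\qquad A_1(\zeta)=\sum_{\ell\ge k}\sqrt{\ell+1}\,\phi_\ell\psi_{\ell+1}\zeta^\ell .
$$

The identity holds first for polynomials, and then by successive $L^2$ approximation of $\psi$ and $\phi$. This proves (a).

We also have $\mathbb E[\psi(V_i^Tx)\psi(V_j^Tx)]=\mathcal K(\langle V_i,V_j\rangle)$, where $\mathcal K(r):=\sum_{\ell\ge k-1}\psi_\ell^2r^\ell$. Gershgorin's theorem gives (A2), while (A1) and (A3) are immediate.

Let $v$ be a unit vector and $\zeta=v^Tu$, with $|\zeta|\le1/4$. Rotational invariance orthogonal to $u$ and $v$ gives a unique representation

$$
\mathbb E[y^2\psi(v^Tx)^2xx^T]=\pi_0(\zeta)I+\pi_1(\zeta)uu^T+\pi_2(\zeta)(uv^T+vu^T)+\pi_3(\zeta)vv^T, \tag{5}
$$

where $\pi_0(\zeta)=\mathbb E[y^2\psi(v^Tx)^2]$. The functions $\pi_i$ are smooth and independent of $d$, because they are determined by integrals against the bivariate normal density with correlation $\zeta$. Since $\psi^2$ is even, (5) is invariant under $v\mapsto-v$. Hence $\pi_0,\pi_1,\pi_3$ are even and $\pi_2$ is odd. Moreover, $\pi_0(0)=1$ and $\pi_1(0)=\kappa$. Averaging over the rows yields

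$$
\Sigma(V)=\bar\pi_0I+\bar\pi_1uu^T+\tfrac1m\big(u\,\pi_2(Vu)^TV+V^T\pi_2(Vu)\,u^T\big)+\tfrac1mV^T\mathrm{diag}(\pi_3(Vu))V, \tag{6}
$$

where bars denote row averages. Using $\|V\|\le\rho\sqrt m$, we obtain $\|\Sigma(V)-\Sigma_0\|\le C\rho^2$.

The last claim of (b) for $i=j$ follows from $\pi_0(\zeta)=1+O(\zeta^2)$. For $i\ne j$, the projection of $V_i$ on $\mathrm{span}(u,V_j)$ has norm at most $2\rho$. Thus $\mathbb E[\psi(V_i^Tx)\mid z,V_j^Tx]$ has $L^2$ norm $O(\rho^{k-1})$, which completes (b).

For (c), let $g$ be the difference quotient, $D=V-V'$, and $V^\tau=V'+\tau D$. Since $\psi$ is Lipschitz, (A1) holds. For $i\ne j$, put $r_{ij}=\langle V_i^\tau,V_j^{\tau'}\rangle\in[-\rho,\rho]$. Then

$$
\Delta^2\mathbb E[g_ig_j]=\int_0^1\!\!\int_0^1\Big(\mathcal K''(r_{ij})\langle D_i,V_j^{\tau'}\rangle\langle V_i^\tau,D_j\rangle+\mathcal K'(r_{ij})\langle D_i,D_j\rangle\Big)d\tau\,d\tau' .
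$$

By Cauchy–Schwarz, the absolute values of the integrands sum over $j\ne i$ to at most

$$
C\rho^{k-3}\|V^{\tau'}D_i\|\,\|DV_i^\tau\|+C\rho^{k-2}\sqrt m\,\|DD_i\|\le Cm\rho^{k-1}\Delta^2 .
$$

This proves (A2).

Next, $\|Du\|\le\rho\sqrt m\Delta$ and $\|Du\|_\infty\le\Delta$. By (4), $\bar G(V)-\bar G(V')$ has spectral norm at most $C\rho^{k-1}\sqrt m\Delta$ and row norms at most $C\rho^{k-2}\Delta$. This gives (A3), because $\rho\sqrt d\ge1$. Finally, subtract the two instances of (6). Since $|\pi_0'|,|\pi_1'|,|\pi_2|\le C\rho$ on $[-\rho,\rho]$, each term changes by at most $C\rho^2\Delta$. ∎

The third lemma concerns weighted gradient sums. Let $(x_n,y_n)$ be independent samples. We allow any fixed subset of the labels to be multiplied by independent uniform signs. Let $g_n$ be predictable feature maps satisfying (A1), and let $\omega_n\in[0,B^{-1/2}]$ be deterministic weights with $\sum_n\omega_n^2\le1$. Put

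$$
\xi_n:=y_ng_n(x_n)x_n^T-\mathbb E_{n-1}[y_ng_n(x_n)x_n^T],\qquad Z^{(n)}:=\sum_{i\le n}\omega_i\xi_i,\qquad K_n:=K(g_n),
$$

and write $Z$ for the full sum.

**Lemma 3.** *Suppose that $B\ge d$.*

*(a) Let $Q_n$ be predictable matrices of polynomial size. If w.h.p. $\|Q_n\|\le b$ and $d\|Q_nK_nQ_n^T\|+\mathrm{tr}(Q_nK_nQ_n^T)\le v^2$ for all $n$, then all partial sums of $\sum_n\omega_nQ_n\xi_n$ have norm $\lesssim v+b\sqrt{md/B}$.*

*(b) Let $Z'$ use the same weights and features $g_n'$. Suppose that the partial sums of $Z$ and $Z'$ have norm $\lesssim\sqrt m$, and that $\|K_n'^{1/2}Z^{(n-1)}\|+\|K_n^{1/2}Z'^{(n-1)}\|\lesssim\Gamma$. Then*

$$
\Big\|Z^TZ'-\sum_n\omega_n^2\,\mathbb E_{n-1}[\xi_n^T\xi_n']\Big\|\lesssim\sqrt d\,\Gamma+m\sqrt{d/B}.
$$

*(c) For each fixed unit vector $e$, $\|Z^{(n)}e\|_\infty\lesssim1$. Hence $\|Z^{(n)}\|_{\rm row}\lesssim\sqrt d$.*

*(d) Let $Z''$ use the same features and weights $\omega_n''$. For a fixed $d\times d$ matrix $P$ with $\|P\|\le C$,*

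$$
\Big|\langle PZ_i,PZ''_j\rangle-\sum_n\omega_n\omega_n''\,\mathbb E_{n-1}\langle P\xi_{n,i},P\xi_{n,j}\rangle\Big|\lesssim\sqrt d .
$$

*Proof.* Splitting at $|e^Tx|=\log d$ shows that, for every unit vector $e$ and all large $d$,

$$
\mathbb E[g(x)g(x)^T(e^Tx)^2]\preceq(\log d)^2K(g). \tag{7}
$$

Thus the two conditional variances of $Q_n\xi_n$ have norms at most $d(\log d)^2\|Q_nK_nQ_n^T\|$ and $(\log d)^2\mathrm{tr}(Q_nK_nQ_n^T)$. The conditional $L^p$ norm of $\|\xi_n\|$ is at most $Cp\sqrt{md}$. Replace $Q_n$ by zero whenever its bounds fail, which preserves predictability, and apply Lemma 1. This proves (a). Part (c) is the scalar case of Lemma 1.

For (b), expand

$$
Z^TZ'=\sum_n\omega_n\big(Z^{(n-1)T}\xi_n'+\xi_n^TZ'^{(n-1)}\big)+\sum_n\omega_n^2\xi_n^T\xi_n' .
$$

Part (a) bounds the first sum. For unit $e$, Cauchy–Schwarz gives $\mathbb E_{n-1}[\|\xi_n'\|^2\|\xi_ne\|^2]\le Cm^2d$, and likewise with the roles exchanged. Lemma 1 therefore applies to the centered second sum with $v^2=Cm^2d/B$ and $b=md/B$.

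For (d), use the same expansion on rows. By (c), after a predictable cutoff, the cross terms have total variance $\lesssim d$ and $L^p$ scale $\lesssim\sqrt d$. The centered diagonal terms have total variance at most $Cd^2/B\le Cd$ and scale $d/B$. Lemma 1 completes the proof. ∎

### A.1 Proof of the Main Results in Section 3.1

We first describe the initialization. In this subsection and the next, write $K=K(\psi(W_0\,\cdot))$ and $\bar G=\bar G(W_0)$.

**Lemma 4.** *Let $m\ge d$. W.h.p., $W_0$ is $\rho_0$-spread for $\rho_0=(\log d)/\sqrt d$, and*

$$
\|K\|\lesssim1+md^{-\lfloor k/2\rfloor},\qquad\mathrm{tr}K^2\lesssim m+m^2d^{1-k}.
$$

*Moreover, $\|\bar G-\alpha u^T\|\lesssim\|\alpha\|/d$ for a vector $\alpha$ with $\|\alpha\|^2\asymp md^{1-k}$.*

*Proof.* Spreadness follows from concentration on the sphere and the standard bound $\|W_0\|\le C\sqrt{m/d}$. The off-diagonal entries of $K$ are $O(\rho_0^{k-1})$, which gives the trace bound.

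Take $\alpha=A_0(W_0u)$. Lemma 1 gives $\sum_j(\sqrt d\,W_{0,j}^Tu)^{2k-2}\asymp m$, so $\|\alpha\|^2\asymp md^{1-k}$. By (4), $\|\bar G-\alpha u^T\|\le C\rho_0^{k+1}\sqrt m$.

By Gershgorin's theorem, the terms of $\mathcal K$ of degree at least $k$ contribute at most $C(1+m\rho_0^k)$ to $\|K\|$. The term of degree $\ell=k-1$ is a multiple of the Gram matrix of the unit vectors $t_j=W_{0,j}^{\otimes\ell}$. Its norm equals $\|\sum_jt_jt_j^T\|$.

By Wick's formula, $\mathbb E[t_jt_j^T]$ is a sum over pairings of $2\ell$ indices, divided by $d(d+2)\cdots(d+2\ell-2)$. A pairing with $i\le\lfloor\ell/2\rfloor$ pairs inside each side has operator norm $d^i$. Hence $\|\mathbb E[t_jt_j^T]\|\le Cd^{-\lfloor k/2\rfloor}$. Apply Lemma 1 with $b=1$ and $v^2=Cmd^{-\lfloor k/2\rfloor}$. ∎

The next lemma passes from a recovered direction to aligned neurons. From now on, we condition on a $W_0$ satisfying Lemma 4.

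**Lemma 5.** *Let $d\le B\le d^{k-1}$ and $G=G(W_0)$, and let $e$ be a unit vector independent of the batch. Suppose that unit vectors $q,v$ satisfy $|v^Tu|\to1$ and $\big\|q-Ge/\|Ge\|\big\|\to0$ in probability. If $\eta_0/\sqrt m\to\infty$, then $\mathrm{al}((1-\lambda_0)W_0+\eta_0qv^T)\to1$ in probability.*

*Proof.* At $\zeta=0$, the matrix (5) is positive definite, with eigenvalues independent of $d$. Thus each $(Ge)_j$ is a normalized i.i.d. sum whose summands have variance bounded below and bounded third moments. The Berry–Esseen theorem gives $\mathbb P(|(Ge)_j|\le\tau)\le C(\tau+B^{-1/2})$. Also, $\mathbb E\|Ge\|^2\le Cm+B\|\bar G\|^2\le Cm$.

Fix $\varepsilon>0$. By Markov's inequality and the hypothesis on $q$, there is $c>0$ such that, with probability at least $1-\varepsilon-o(1)$, all but $\varepsilon m$ coordinates satisfy $|q_j|\ge c/\sqrt m$. Each corresponding normalized row is within $o(1)$ of $\pm v$. ∎

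**Proof of Theorem 1.** Both cases imply $m,B\ge d$. Write $M_0=G=Z+\sqrt B\,\bar G$, and set

$$
\gamma_0:=\sqrt{d/m}+\sqrt{d/B}+d^{1-\lfloor k/2\rfloor},\qquad\theta:=B\|\alpha\|^2/m\asymp Bd^{1-k}.
$$

Lemma 4 gives $d\|K\|/m\lesssim\gamma_0$ and $\sqrt{d\,\mathrm{tr}K^2}/m\lesssim\gamma_0$. Apply Lemma 3(a) with $Q_n=I$, $K^{1/2}$ and $\bar G^T$ in turn. This yields

$$
\|Z^{(n)}\|\lesssim\sqrt m,\qquad\|K^{1/2}Z^{(n)}\|\lesssim\sqrt d\|K\|+\sqrt{\mathrm{tr}K^2}+\sqrt{\frac{\|K\|md}B}\lesssim\frac{m\gamma_0}{\sqrt d},\qquad\|\bar G^TZ\|\lesssim\|\alpha\|\sqrt{m\gamma_0}.
$$

We have $\mathbb E[\xi_n^T\xi_n]=m\Sigma(W_0)-\bar G^T\bar G$ and $\|\bar G\|^2/m\le C\gamma_0$. Lemma 3(b) therefore gives

$$
\Big\|\frac1mG^TG-\Sigma(W_0)-\theta uu^T\Big\|\lesssim\gamma_0+\sqrt{\theta\gamma_0}+\frac\theta d. \tag{8}
$$

In case (i), Lemma 2(b) gives $\Sigma(W_0)=I+\kappa uu^T+\widetilde{\mathcal O}(1/d)$. For large $C_1$, all errors are $o(\kappa+\theta)$.

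In case (ii), $y^2=1$, so $\Sigma(W_0)=I+c\,W_0^TW_0/m$ with $c=\mathbb E[\psi(z)^2(z^2-1)]$. By Lemma 1, this equals $(1+c/d)I+\widetilde{\mathcal O}(m^{-1/2})$. Since $\lceil k/2\rceil\le(2k-1)/3$ for $k\ge4$, the hypothesis gives $\theta/\gamma_0\ge(\log d)^{C_1}/C$. For large $C_1$, all errors are $o(\theta)$.

In both cases, the Davis–Kahan theorem shows that the leading right singular vector $v$ of $G$, suitably signed, satisfies $\|v-u\|=o(1)$ w.h.p. The left singular vector $q=Gv/\|G\|$ is within $\|v-u\|$ of $Gu/\|G\|$. Since $\mathrm{msgn}([G]_1)=qv^T$, Lemma 5 with $e=u$ applies. ∎

### A.2 Proof of the Main Results in Section 3.2

**Proof of Theorem 2.** The hypotheses imply $m,B\ge d$. Let $\varsigma=\|\bar G\|$, and let $\bar v$ be the leading right singular vector of $\bar G$. By Lemma 4, $\varsigma^2\asymp md^{1-k}$, $|\bar v^Tu|\to1$, and the second singular value is $\lesssim\varsigma/d$.

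Condition on the input $v$ of one round, and write

$$
h:=B^{-1/2}Gv=\bar Gv+n,\qquad B^{-1/2}G'^Th=\bar G^Th+n'.
$$

Put $\tilde K=(\log d)^2K/B$. By (7) and independence of the batches, $\mathbb E[nn^T]\preceq\tilde K$ and $\mathbb E[(e^Tn')^2\mid h]\le h^T\tilde Kh$ for every unit $e$. Also, $\mathbb E[h^T\tilde Kh]\le\varsigma^2\|\tilde K\|+\mathrm{tr}\tilde K^2$.

The output of the round is therefore proportional to $\varsigma^{-2}\bar G^T\bar Gv+r$, where $r=\varsigma^{-2}(\bar G^Tn+n')$ satisfies

$$
\mathbb E(e^Tr)^2\le\frac{\varepsilon^2}d\quad\text{for all unit }e,\qquad\varepsilon^2:=\frac{4d\|\tilde K\|}{\varsigma^2}+\frac{2d\,\mathrm{tr}\tilde K^2}{\varsigma^4}.
$$

Let $B_*$ denote the maximum in the theorem. Lemma 4 and $m\ge d$ give

$$
\varepsilon^2\lesssim\frac{d^k/m+d^{\lceil k/2\rceil}}B+\frac{d^{2k-1}/m+d^k}{B^2}\lesssim\frac{B_*}B .
$$

For large $C_1$, we thus have $\varepsilon\log d\le\varepsilon_1:=d^{-1/(2L)}(\log d)^{-3}$. By Chebyshev's inequality, with probability $1-O(1/\log d)$, every round has $|\bar v^Tr|\le\varepsilon_1/\sqrt d$ and $\|r\|\le\varepsilon_1$.

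Let $\tau_l$ be the tangent of the angle between $v_l$ and the line spanned by $\bar v$. With probability $1-o(1)$, $\tau_0\le\sqrt d\log d$. Whenever $\tau_l\le\sqrt d\log d$, we have $|\bar v^Tv_l|\ge1/(1+\tau_l)\ge2\varepsilon_1/\sqrt d$. The next unnormalized iterate then has a component of size at least $|\bar v^Tv_l|/2$ along $\bar v$, and an orthogonal component of norm at most $2\varepsilon_1$. Hence $\tau_{l+1}\le4\varepsilon_1(1+\tau_l)$. By induction,

$$
\tau_L\le(4\varepsilon_1)^L\sqrt d\log d+8\varepsilon_1\to0 .
$$

Lemma 5 with $e=v_{L-1}$, $q=q_L$ and $v=v_L$ completes the proof. ∎

### A.3 Proof of the Main Results in Section 3.3

We split Muon's update into a linear part and a remainder. The linear part accumulates like a random walk. The remainder is small at each step, but we must also show that it does not accumulate coherently over the whole run.

**Parameters.** Let $\mu_t\in\mathbb R^T$ be the unit vector with entries $\mu_{t,r}\propto\beta^{t-r}\mathbf 1_{r\le t}$. Then $1\le\|\mu_t\|_1^2\le2\min\{T,1/(1-\beta)\}$. Set $\gamma=d^{-a/2}$ and $\rho=\gamma d^\epsilon$, where

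$$
\epsilon:=\min\Big\{\frac\delta{2k},\ \frac a4,\ \frac{a(k-3)-2}{2(k-1)}\Big\}>0 .
$$

The hypotheses of Theorem 3 imply

$$
\max\Big\{\frac1{\sqrt d},\ \sqrt{\frac dB},\ \sqrt{\frac{d\Lambda}m},\ \rho^2,\ \sqrt B\|\mu_t\|_1\rho^{k-1},\ \sqrt{BT}\,d^{(1-a)/2}\rho^k\Big\}\le2\gamma. \tag{9}
$$

Any quantity that is $\lesssim\gamma$ is smaller than $\rho$ for large $d$.

**Rescaling.** Dividing $W_t$ by $\prod_{s<t}(1-\lambda_s)$ does not change $\widehat W_t$. After also rescaling the momentum, we may write

$$
W_t=W_0+\sum_{s<t}c_sF(M_s),\qquad M_s=\sum_{r\le s}\mu_{s,r}G_r(V_r), \tag{10}
$$

with deterministic $c_s\ge0$ and $V_r=\widehat W_r$. For Muon, $F(X)=\sqrt{m/d}\,\mathrm{msgn}(X)$ and $P:=\Sigma_0^{-1/2}$. For SGD, $F(X)=X/\sqrt d$ and $P:=I$. Define

$$
R(X):=F(X)-\frac{XP}{\sqrt d},\qquad b_t:=\sum_{s<t}c_s\mu_s,\qquad\nu_t:=\sqrt{1+\|b_t\|^2},\qquad\Delta_{s,t}:=\min\Big\{2,\frac8{\nu_s}\sum_{r=s}^{t-1}c_r\Big\}.
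$$

The sequence $\nu_t$ is nondecreasing, and

$$
\sum_{s<t}c_s\le\sum_{s<t}c_s\|\mu_s\|_1=\|b_t\|_1\le\sqrt T\nu_t. \tag{11}
$$

**A stopped process.** Fix $W_0$ as in Lemma 4, and put $V_0=W_0$. We modify the choice of $V_t$ in (10). At time $t$, test whether $\widehat W_t$ is $\rho$-spread and is $\Delta_{s,t}$-close to $V_s$ for all $s<t$. Set $V_t=\widehat W_t$ if every test so far has passed, and $V_t=V_{t-1}$ otherwise.

Since $\Delta_{s,t}$ is nondecreasing in $t$, every $V_t$ is surely $\rho$-spread, and every pair $V_s,V_t$ is surely $\Delta_{s,t}$-close. Moreover, $V_t$ is measurable with respect to $\mathcal G_t$, the information available before batch $t$. It suffices to show that w.h.p. no test fails.

Call $X=\sum_n\omega_ny_ng_n(x_n)x_n^T$ a *regular sum* if its samples and weights are as in Lemma 3, its features are predictable and admissible, and $\sum_n\omega_n\le\sqrt B\max_t\|\mu_t\|_1$. Write $S(X):=X^TX/m$.

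**Lemma 6.** *Regular sums $X,X'$ with the same weights satisfy $\mathcal N(X)\lesssim1$ and*

$$
\frac1m\Big\|X^TX'-\sum_n\omega_n^2\,\mathbb E_{n-1}\big[y_n^2\langle g_n(x_n),g_n'(x_n)\rangle x_nx_n^T\big]\Big\|\lesssim\gamma .
$$

*If the features have the form $\psi(V\cdot)$ with $V$ $\rho$-spread, and $\sum_n\omega_n^2=1-O(1/B)$, then also $\|S(X)-\Sigma_0\|\lesssim\gamma$ and $\|R(X)\|_{\rm row}\lesssim\gamma$.*

*Proof.* By (A3) and (9), $X$ differs from its centered version $Z$ by at most $C\gamma$ in the norm $\mathcal N$. Lemma 3(a) and (c) give $\mathcal N(Z^{(n)})\lesssim1$. Apply Lemma 3(b) with $\Gamma=\sqrt{\Lambda m}$, noting that centering changes the compensator by at most $Cm\rho^{2k-2}$. This proves the first claims.

Lemma 2(b) then bounds $S(X)-\Sigma_0$. For Muon, $R(X)=d^{-1/2}X(S(X)^{-1/2}-P)$, which gives the last bound. For SGD, $R=0$. ∎

Since $R=0$ for SGD, the next three lemmas need proof only for Muon. The formula $S^{-1/2}=\pi^{-1}\int_0^\infty(S+tI)^{-1}t^{-1/2}dt$ shows that all derivatives of $S\mapsto S^{-1/2}$ of fixed order are bounded in spectral norm on $\{S\succeq\Sigma_0/2\}$. Suppose that $S(X)\succeq\Sigma_0/2$ and $\mathcal N(X)\lesssim1$. The product rule applied to $F(X)=d^{-1/2}XS(X)^{-1/2}$ gives, for $p\le k+2$,

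$$
\|D^pF(X)[E_1,\dots,E_p]\|_{\rm row}\lesssim\prod_i\mathcal N(E_i),\qquad\|DF(X)[E]\|_{\rm row}\lesssim\frac{\|E\|_{\rm row}}{\sqrt d}+\frac{\|E^TX\|}m. \tag{12}
$$

**Blocks.** Let $H=\lfloor1/(1-\beta)\rfloor$, so that $\beta^{H-1}\ge1/e$ and $\beta^H\le1/2$. Partition time into consecutive blocks $I_1,I_2,\dots$, where a block starting at $s$ has length $\min\{s+1,H\}$. For $s\le t$ in the same block,

$$
\langle\mu_s,\mu_t\rangle\ge\beta^{t-s}\sqrt{(s+1)/(t+1)}\ge1/4. \tag{13}
$$

Let $J=\lceil(\log d)^2\rceil$. For $s\in I_l$, let $s'$ be the first index of $I_{\max\{1,l-J\}}$. Only $O(\log d)$ blocks before time $T$ are shorter than $H$. Hence $\mu_{s,r}\le2^{-J/2}$ is negligible for $r<s'$. Define the *frozen momentum*

$$
\widetilde M_s:=\sum_{r=s'}^s\mu_{s,r}G_r(V_{s'}).
$$

The next lemma shows that the error caused by freezing is proportional to the distance travelled.

**Lemma 7.** *We have $\|R(M_s)-R(\widetilde M_s)\|_{\rm row}\lesssim\gamma\Delta_{s',s}+\gamma/\sqrt T$.*

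*Proof.* Delete the terms with $r<s'$ from $M_s$, and call the result $M$. By Lemma 6 and (12), this changes $R$ negligibly w.h.p. Write $\widetilde M=\widetilde M_s$ and $\Delta=\Delta_{s',s}$. If $\Delta=0$, then $M=\widetilde M$.

Otherwise, $X=(M-\widetilde M)/\Delta$ is a regular sum by Lemma 2(c), and

$$
S(M)-S(\widetilde M)=\frac\Delta m\big(X^TM+\widetilde M^TX\big).
$$

Apply Lemma 6 to both products. Their compensators, multiplied by $\Delta/m$, add up to $\sum_{r=s'}^s\mu_{s,r}^2(\Sigma(V_r)-\Sigma(V_{s'}))$. This has norm at most $C\rho^2\Delta$ by Lemma 2(c). Thus $\|S(M)-S(\widetilde M)\|\lesssim\gamma\Delta$. The claim now follows from

$$
\sqrt d\,\big(R(M)-R(\widetilde M)\big)=\Delta X\big(S(M)^{-1/2}-P\big)+\widetilde M\big(S(M)^{-1/2}-S(\widetilde M)^{-1/2}\big).\qquad∎
$$

We next bound the drift of the frozen update by Lindeberg's replacement method.

**Lemma 8.** *We have $\|\mathbb E[R(\widetilde M_s)\mid\mathcal G_{s'}]\|_{\rm row}\lesssim\gamma\|\mu_s\|_1/\sqrt T$.*

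*Proof.* Condition on $\mathcal G_{s'}$. Put $V=V_{s'}$, $\bar G=\bar G(V)$ and $\Xi(x)=\psi(Vx)x^T$. Then $\widetilde M_s=\sum_n\omega_ny_n\Xi(x_n)$ has independent summands. If every label is multiplied by an independent uniform sign, the expectation of $F$ vanishes, because $F$ is odd.

Insert these signs one at a time. Consider a sample $(x,y)$ with weight $\omega$, and let $Y$ be the sum of the other terms at that stage. Since $y\in\{-1,0,1\}$, inserting its sign changes the expectation by

$$
\mathbb E[y\Psi(x)]=\mathbb E[\phi(z)\Psi(x)],\qquad\Psi(x):=\tfrac12\big(F(Y+\omega\Xi(x))-F(Y-\omega\Xi(x))\big).
$$

By Lemma 6, $\mathcal N(Y)\lesssim1$ and $\|S(Y)-\Sigma_0\|\lesssim\gamma$. Lemma 3(a) with $Q_n=\bar G^T$, together with $\|\mathbb EY\|\le C\gamma\sqrt m$, gives

$$
\|\bar G^TY\|\lesssim\gamma\sqrt m\,\|\bar G\|\lesssim m\gamma\rho^{k-1}.
$$

Fix a $Y$ with these properties. The remaining values of $Y$ contribute negligibly, since $\|F\|\le\sqrt{m/d}$.

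Write $\Psi=\omega DF(Y)[\Xi]+\Psi_2$. The first term contributes $\omega DF(Y)[\bar G]$, whose row norms are $\lesssim\omega\rho^k$ by (12).

For the second term, write $x=zu+x_\perp$, and consider the region $|z|\le\sqrt d$, $\|x_\perp\|\le2\sqrt d$. With $\circ$ denoting the entrywise product,

$$
\partial_z^l\Xi=\big(\psi^{(l)}(Vx)\circ(Vu)^l\big)x^T+l\big(\psi^{(l-1)}(Vx)\circ(Vu)^{l-1}\big)u^T .
$$

Since $\rho\sqrt d\ge1$, we have $\mathcal N(\partial_z^l\Xi)\le C\sqrt d\,\rho^l$ on this region for $0\le l\le k$. In particular, $\mathcal N(\omega\Xi)\le C\gamma$, so (12) applies along the segment joining $Y\pm\omega\Xi$. Taylor's formula gives

$$
\Psi_2=\frac{\omega^2}2\int_0^1(1-\tau)\big(D^2F(Y+\tau\omega\Xi)-D^2F(Y-\tau\omega\Xi)\big)[\Xi,\Xi]\,d\tau .
$$

The chain rule, (12) and $\omega\sqrt d\le1$ now yield $\|\partial_z^l\Psi_2\|_{\rm row}\lesssim\omega^2d\rho^l$ for $l\le k$.

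For fixed $x_\perp$, expand $\Psi_2$ around $z=0$ to degree $k-1$. The Taylor polynomial is orthogonal to $\phi$. The remainder has row norms $\lesssim|z|^k\omega^2d\rho^k$ on the region, and Gaussian tails make the contribution of its complement negligible. Hence $\|\mathbb E[\phi\Psi_2]\|_{\rm row}\lesssim\omega^2d\rho^k$, up to a negligible term.

Sum over the samples, using $\sum_n\omega_n\le\sqrt B\|\mu_s\|_1$ and $\omega_nd\le d^{(1-a)/2}$. This gives

$$
\|\mathbb EF(\widetilde M_s)\|_{\rm row}\lesssim\sqrt B\,\|\mu_s\|_1\,d^{(1-a)/2}\rho^k .
$$

By Lemma 2(a), $d^{-1/2}\mathbb E[\widetilde M_s]P$ obeys the same bound. The claim follows from (9). ∎

We can now sum the remainders under an arbitrary schedule.

**Lemma 9.** *For every $t\le T$, $\big\|\sum_{s<t}c_sR(M_s)\big\|_{\rm row}\lesssim\gamma\nu_t$.*

*Proof.* Put

$$
\bar c_l:=\sum_{s\in I_l,\,s<t}c_s,\qquad\hat c_l:=\sum_{i=l-J}^l\bar c_i,\qquad\bar\nu_l:=\Big(1+\sum_{i\le l}\bar c_i^2\Big)^{1/2},
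$$

with $\bar c_i=0$ for $i\le0$. The vectors $\mu_s$ have nonnegative entries. Thus (13) gives $\bar\nu_l\le2\nu_t$, and also $\bar\nu_{l-J-1}\le2\nu_{s'}$ for $s\in I_l$ with $s<t$. Since $\bar\nu_l\le\bar\nu_{l-J-1}+\hat c_l$,

$$
\Delta_{s',s}\le C\min\{1,\hat c_l/\bar\nu_{l-J-1}\}\le C\hat c_l/\bar\nu_l .
$$

Using $2\bar c_l\bar c_i\le\bar c_l^2+\bar c_i^2$ and $\bar c_l^2/\bar\nu_l\le2(\bar\nu_l-\bar\nu_{l-1})$, we obtain

$$
\sum_{s<t}c_s\Delta_{s',s}\le C\sum_l\frac{\bar c_l\hat c_l}{\bar\nu_l}\le C(J+1)\sum_l\frac{\bar c_l^2}{\bar\nu_l}\le CJ\nu_t .
$$

By Lemma 7 and (11), replacing every $M_s$ by $\widetilde M_s$ therefore costs $\lesssim\gamma\nu_t$.

Lemma 6 holds conditionally on $\mathcal G_{s'}$. We may thus replace $R(\widetilde M_s)$ by zero whenever its row norm exceeds $\gamma(\log d)^C$, for a large $C$. This changes nothing w.h.p. It changes the conditional mean negligibly, because the second moment is polynomially bounded. By Lemma 8 and (11), the conditional means contribute $\lesssim\gamma\nu_t$ in total.

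Group the centered terms by block. The sum over $I_l$ has row norms $\lesssim\gamma\bar c_l$ and is determined by the end of $I_l$. It has conditional mean zero at the start of $I_{\max\{1,l-J\}}$. Within each residue class of $l$ modulo $J+1$, these sums are therefore martingale differences. Applying Lemma 1 to each row and each class bounds their total by $\widetilde{\mathcal O}\big(\gamma(\sum_l\bar c_l^2)^{1/2}\big)\lesssim\gamma\nu_t$. ∎

**Proof of Theorem 3.** For a deterministic unit vector $b\in\mathbb R^T$ with nonnegative entries, define

$$
U(b):=d^{-1/2}\sum_rb_r\big(G_r(V_r)-\sqrt B\,\bar G(V_r)\big)P .
$$

We have $\mathbb E\big|\|Px\|^2-d\big|=O(\sqrt d)$. Lemma 2(b) and (9) therefore give $\mathbb E_{n-1}\langle P\xi_{n,i},P\xi_{n,j}\rangle=d(\mathbf 1_{i=j}+O(\gamma))$. By Lemma 3(a), (c) and (d), for any two such vectors $b,b'$, any $i\neq j$ and any fixed unit $e$,

$$
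\big|\|U(b)_j\|^2-1\big|+|\langle U(b)_i,U(b')_j\rangle|+\|U(b)e\|_\infty+\frac{\|U(b)\|}{\sqrt m}\lesssim\gamma. \tag{14}
$$

By (10),

$$
W_t=W_0+\|b_t\|\,U(b_t/\|b_t\|)+E_t,\qquad E_t:=\sum_{s<t}c_sR(M_s)+\sqrt{B/d}\sum_rb_{t,r}\bar G(V_r)P,
$$

where the middle term is omitted if $b_t=0$. The last sum has row norms at most $C\sqrt{BT}\rho^k\nu_t\le C\gamma\nu_t$. Together with Lemma 9, this gives $\|E_t\|_{\rm row}\lesssim\gamma\nu_t$, and hence $\|E_t\|\lesssim\gamma\nu_t\sqrt m$.

Apply (14) with $e=u$ and with $e$ equal to each row of $W_0$. Every row of $W_t$ has norm $\nu_t(1+\widetilde{\mathcal O}(\gamma))$, and for all $s,t\le T$ and $i\ne j$,

$$
\|\widehat W_tu\|_\infty+|\langle\widehat W_{s,i},\widehat W_{t,j}\rangle|+\frac{\|\widehat W_t\|}{\sqrt m}\lesssim\gamma. \tag{15}
$$

These quantities are below $\rho$ for large $d$.

It remains to check the two distance conditions. Lemma 6 and (9) give $\|F(M_r)-U(\mu_r)\|_{\rm row}\lesssim\gamma$. By (14), w.h.p. $\|F(M_r)\|_{\rm row}\le2$ and $\|F(M_r)\|\le\rho\sqrt m$.

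Fix $s<t$ and put $c=\sum_{r=s}^{t-1}c_r$. All rows of $W_s$ and $W_t$ have norm at least $\nu_s/2$, so $\|\widehat W_t-\widehat W_s\|_{\rm row}\le8c/\nu_s$. Let $D_t$ be the diagonal matrix of inverse row norms of $W_t$. Then

$$
\|\widehat W_t-\widehat W_s\|=\big\|D_t(W_t-W_s)+(D_tD_s^{-1}-I)\widehat W_s\big\|\le\frac{2c+4c}{\nu_s}\,\rho\sqrt m .
$$

The same two distances are also at most $2$ and $2\rho\sqrt m$, respectively. Hence $\widehat W_s$ and $\widehat W_t$ are $\Delta_{s,t}$-close.

By induction on $t$, w.h.p. no test fails, and the stopped process coincides with Algorithm 1 up to time $T$. The bound (15) then gives $\max_{t\le T}\|\widehat W_tu\|_\infty\le\rho\le d^{-a/2+\delta}$. ∎
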